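# A Short Proof of Universality for Large-Scale Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## 1 Main Results

This note gives a new proof of the main theorem of Panahi and Hassibi [1], in the detailed form it takes in Theorems 1 and 2 of their supplement. The theorem concerns the problem

$$
\Phi_n=\frac1n\min_{v\in\mathbb R^n}F(v),\qquad F(v)=\frac12\|\nu+Av\|^2+\sum_{j=1}^n f(x_j+v_j). \tag{1}
$$

The entries $x_j$ of the true vector $x_0$ are i.i.d. with law $\xi$, the noise is $\nu\sim\mathcal N(0,\sigma^2I_m)$, and $A,\nu,x_0$ are independent. The function $f:\mathbb R\to\mathbb R$ is convex, with right derivative $f'$. The error $w$ is any measurably chosen minimizer of (1), and the estimate is $\hat x=x_0+w$. We let $m/n\to\gamma\in(0,\infty)$.

**Definition 1.** *An $m\times n$ matrix $A$ is standard if the entries of $\sqrt m A$ are i.i.d. from a fixed law with mean zero and variance one.*

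Throughout, $A$ is standard. This includes the matrices of [1], which also have six finite moments and vanishing third and fifth moments.

The proof rests on one observation. Changing a coordinate of $v$ amounts to shifting the noise along a column of $A$, and a shifted Gaussian vector has an explicit density. Together with the ordinary central limit theorem, this determines the law of a coordinate of $w$. We never compare $A$ with a Gaussian matrix.

### 1.1 Essential Optimization

Let $X\sim\xi$ and $\Gamma\sim\mathcal N(0,1)$ be independent. Put $S_f(q,y)=\min_x\{\frac q2(x-y)^2+f(x)\}$, and call the minimizer $\hat x_f(q,y)$. The essential optimization of [1] is

$$
C_f(\gamma,\sigma)=\sup_{\beta\ge0}\inf_{p>0}\psi(\beta,p),\qquad
\psi(\beta,p)=\frac{p\beta(\gamma-1)}2+\frac{\gamma\sigma^2\beta}{2p}-\frac{\gamma\beta^2}2+\mathcal E\,S_f\Big(\frac\beta p,X+p\Gamma\Big). \tag{2}
$$

A solution is a pair $(\hat\beta,\hat p)$ in which $\hat\beta$ attains the supremum and $\hat p$ minimizes $\psi(\hat\beta,\cdot)$. When there is exactly one solution, we set

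$$
\hat X=\hat x_f(\hat\beta/\hat p,\;X+\hat p\Gamma),\qquad W=\hat X-X .
$$

### 1.2 Strongly Convex Regularization

**Theorem 1.** *Let $f$ be strongly convex, $\mathcal E f'(X)^2<\infty$ and $\sigma\ge0$.*

1. *We have $\Phi_n\to_pC_f(\gamma,\sigma)$.*
2. *If (2) has a unique solution, then for every convex $g$ with bounded second derivative,*
$$\frac1n\sum_jg(w_j)\to_p\mathcal Eg(W),\qquad\frac1n\sum_jg(\hat x_j)\to_p\mathcal Eg(\hat X).$$
3. *Under the same condition, the empirical distribution functions of $w$ and $\hat x$ converge in probability to those of $W$ and $\hat X$ at every continuity point.*

No smoothness of $f$ is required.

### 1.3 The LASSO

Let $\delta_k(A)$ be the least $\delta$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $k$-sparse $v$.

**Theorem 2.** *Let $f(x)=\lambda|x|$ with $\lambda>0$, and let $\mathcal E|X|<\infty$ and $\sigma\geq0$.*

1. *We have $\Phi_n\to_pC_f(\gamma,\sigma)$. If (2) has a unique solution, then $\|\hat x\|_1/n\to_p\mathcal E|\hat X|$.*
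2. *If $\sigma>0$, the conclusions of parts 2 and 3 of Theorem 1 hold. If $\sigma=0$, they hold provided that (2) has a unique solution, the entries of $\sqrt mA$ are sub-Gaussian, and for some $\eta>0$, with probability tending to one,*
$$\Pr(\hat X\ne0)+\eta<\max_{k<n}\frac{k\,(1-\delta_k(A))_+}{2n}. \tag{3}$$

The condition $\mathcal E|X|<\infty$ only says that $\psi$ is finite. In [1], sub-Gaussianity is assumed in both parts, and (3) is assumed in part 2 for every noise level.

### 1.4 Generalized Result

Both theorems follow from a single statement.

**Theorem 3.** *Let $\sigma>0$. Suppose that $f$ is convex with a unique minimizer, $\mathcal Ef(X)<\infty$ and $\mathcal Ef'(X)^2<\infty$. Then (2) has a unique solution, $\Phi_n\to_pC_f(\gamma,\sigma)$, and*

$$
\frac1n\sum_jh(x_j,w_j)\to_p\mathcal Eh(X,W) \tag{4}
$$

*for every continuous $h$ such that $|h(x,v)|\le H(x)+Kv^2$, with $K$ constant and $\mathcal EH(X)<\infty$.*

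The proof in [1] solves the Gaussian case by Gordon's inequality (see also [2]). It transfers the answer by Lindeberg replacement with a third-order perturbation analysis, and then treats the LASSO by a separate iterative construction. Replacement arguments also underlie [3, 4, 5]. Han and Shen [5] already obtain LASSO universality without a sparsity condition, under stronger moment assumptions. Another route passes through iterative algorithms and the method of moments [6]. Our proof uses none of these tools, and it derives the formula (2) along the way.

The closest methods are the leave-one-out analysis of El Karoui [7], which expands a smooth objective, and the Hamilton–Jacobi cavity argument of [8], which treats losses of bounded slope under a Poincaré inequality. We borrow the leave-one-out viewpoint. The new step is Lemma 1, which replaces Hessian expansions and needs only a Lipschitz bound. We obtain no convergence rates, and we do not treat the extensions in Theorem 3 of the supplement of [1], such as non-separable regularizers.

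## 2 Definitions

The columns of $A$ are $a_j$, and $\|\cdot\|$ is the Euclidean norm. If $y$ is independent of $a_j$, then $a_j^Ty=O_p(\|y\|/\sqrt m)$ by Chebyshev's inequality. We use this without comment.

**Definition 2.** *Let $d_T(z)=\big(\sum_j(|z_j|-T)_+^2\big)^{1/2}$, the distance from $z$ to the cube with sides $[-T,T]$. A sequence of random vectors $z$ in $\mathbb R^n$ or $\mathbb R^m$ is flat if, for every $\delta>0$,*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\Pr\big(d_T(z)>\delta\sqrt n\big)=0 .$$

A flat vector has $\|z\|=O_p(\sqrt n)$ and $\|z\|_\infty=o_p(\sqrt n)$. Vectors with i.i.d. square-integrable entries are flat. Flatness is preserved by sums and by entrywise domination. It is also preserved by approximation: $z$ is flat if, for every $\delta>0$, some flat $z'$ satisfies $\limsup_n\Pr(\|z-z'\|>\delta\sqrt n)\le\delta$.

Suppose that $|c_j|\le|z_jz_j'|$, where $z$ is flat and $\|z'\|=O_p(\sqrt n)$. Separating the indices with $|z_j|>2T$ gives

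$$
\sum_j|c_j|\,\mathbf 1\{|c_j|>T^3\}\le2\,d_T(z)\,\|z'\|+4\|z'\|^2/T. \tag{5}
$$

The average of the $c_j$ can therefore be truncated with negligible error, so it passes to weak limits of empirical distributions.

We use three classical facts.

- **Central limit theorem** [9, Proposition 2.27]. Let $(y,y')$ be independent of a column $a$. Suppose both vectors have Euclidean norm $O_p(\sqrt m)$ and maximum norm $o_p(\sqrt m)$, and let $\Sigma$ be their Gram matrix divided by $m$. Then, for bounded continuous $h$,
$$\mathcal E[h(a^Ty,a^Ty')\mid y,y']-\textstyle\int h\,d\mathcal N(0,\Sigma)\to_p0 .$$
This is the Lindeberg–Feller theorem, applied conditionally.
- **Gaussian concentration** [10, Section 1.1]. A 1-Lipschitz function of $\nu$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\sigma^2}$.
- **Symmetrization and contraction** [10, Lemma 6.3 and Theorem 4.12]. For compact $\mathcal K\subset\mathbb R^n$ and an independent uniform $s\in\{\pm1\}^m$,
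$$\mathcal E\sup_{v\in\mathcal K}\big|\|Av\|_1-\mathcal E\|Av\|_1\big|\le4\,\mathcal E\sup_{v\in\mathcal K}|s^TAv| . \tag{6}$$

## 3 Proofs

### 3.1 A Technical Lemma

Along a random column, a Lipschitz function of the noise responds linearly.

**Lemma 1.** *Let $\sigma>0$ and let $a$ be a column of $A$. Let $U:\mathbb R^m\to\mathbb R^m$ be a random 1-Lipschitz map, independent of $(a,\nu)$, with $\|U(\nu)\|=O_p(\sqrt m)$. Put $Q(y)=y^TU(y)/(m\sigma^2)$. Then, for any random $t=O_p(1)$, possibly depending on $(U,a,\nu)$,*

$$
a^TU(\nu+ta)=a^TU(\nu)+t\,Q(\nu)+o_p(1). \tag{7}
$$

Stein's identity suggests reading $Q(\nu)$ as the normalized divergence of $U$. In that sense (7) is a finite-step relative of the random divergence probe of [11]. The change of measure below is the one in Le Cam's third lemma [9, Chapter 6].

#### 3.1.1 Proof of Lemma 1

We have $\|a\|\to_p1$ and $Q(\nu)=O_p(1)$. The error in (7) is thus Lipschitz in $t$ with constant $O_p(1)$, and it suffices to treat a fixed $t$.

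**Step 1: Splitting the noise.** Fix $0<r<1$ and put $\tau^2=r\sigma^2$. With an independent copy $\tilde\nu$ of $\nu$, define

$$
\nu'=\sqrt{1-r}\,\nu-\sqrt r\,\tilde\nu,\qquad e=r\nu+\sqrt{r(1-r)}\,\tilde\nu .
$$

Then $\nu'\sim\mathcal N(0,\sigma^2I)$ and $e\sim\mathcal N(0,\tau^2I)$ are independent, and $\nu=\sqrt{1-r}\,\nu'+e$. Set

$$
\Delta=U(\nu)-U(\nu'),\qquad R=\Delta-Q(\nu)\,e .
$$

By independence, $e^TU(\nu')$ and $\tilde\nu^TU(\nu)$ are $O_p(\sqrt m)$, so $e^T\Delta/m=\tau^2Q(\nu)+o_p(1)$. Also, $\|\Delta\|^2/m\le\|\nu-\nu'\|^2/m\le2\tau^2+o_p(1)$. Hence

$$
e^TR/m\to_p0,\qquad\|R\|^2/m\le2\tau^2+o_p(1). \tag{8}
$$

Given $U$, the vectors $U(\nu)$ and $U(\nu')$ have the same mean. Gaussian concentration and a union bound therefore show that $\|R\|_\infty$ and $\|e\|_\infty$ are $O_p(\sqrt{\log m})$.

By (8) and the central limit theorem, every subsequence has a further subsequence along which $(a^Te,a^TR)$ converges in law to a pair $(\tau G,Y)$. Here $G\sim\mathcal N(0,1)$ is independent of $Y$, and $\mathcal EY^2\le2\tau^2$.

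**Step 2: Shifting the noise.** Keep $U,\nu',a$ fixed and replace $e$ by $e+ta$. This turns $\nu$ into $\nu+ta$, and it turns $Y_0=a^TR$ into

$$
Y_t=a^T\big(U(\nu+ta)-U(\nu')\big)-Q(\nu+ta)\big(a^Te+t\|a\|^2\big).
$$

For bounded continuous $h$, the formula for the Gaussian density gives

$$
\mathcal Eh(Y_t)=\mathcal E[h(Y_0)\Lambda],\qquad\Lambda=\exp\Big(\frac{t\,a^Te}{\tau^2}-\frac{t^2\|a\|^2}{2\tau^2}\Big).
$$

Along the subsequence, $\Lambda$ converges in law to $\exp(tG/\tau-t^2/2\tau^2)$, jointly with $Y_0$. Both $\Lambda$ and its limit are nonnegative with mean one, so $\Lambda$ is uniformly integrable. Its limit is independent of $Y$, so $\mathcal Eh(Y_t)\to\mathcal Eh(Y)$.

Thus both $Y_t$ and $Y_0$ converge in law to $Y$. Since the initial subsequence was arbitrary,

$$
\limsup_n\Pr(|Y_t-Y_0|\ge2\delta)\le4\tau^2/\delta^2\qquad\text{for every }\delta>0 .
$$

The Lipschitz bound gives $Q(\nu+ta)=Q(\nu)+O_p(m^{-1/2})$, and therefore

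$$
Y_t-Y_0=\big[a^TU(\nu+ta)-a^TU(\nu)-tQ(\nu)\big]+o_p(1).
$$

The bracket does not depend on $r$. Letting $r\to0$ proves (7). □

### 3.2 Proof of Theorem 3

Adding a constant to $f$, we assume $\min f=0$. Since the minimizer is unique, $f(x)\ge c|x|-c'$ for some $c,c'>0$. In particular $\mathcal E|X|<\infty$, and all the minima below are attained.

A uniformly random permutation of the triples $(a_j,x_j,w_j)$ changes neither the law of the data nor the quantities in the theorem. We may therefore assume that these triples are exchangeable, jointly with $\nu$. Two auxiliary estimates on $A$, Lemmas 2 and 3, are proved at the end of this subsection.

**Step 1: Bounds from convexity.** Let $u=\nu+Aw$. For $\epsilon>0$, a superscript $\epsilon$ refers to the objective $F(v)+\frac\epsilon2\|v\|^2$, and $\epsilon=0$ refers to (1). We show that

$$
\|w\|=O_p(\sqrt n),\qquad u,\ A^Tu\text{ and }A^T\nu\text{ are flat},\qquad w^\epsilon\text{ is flat for each fixed }\epsilon>0. \tag{9}
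$$

*Norms.* From $F(w)\le F(0)=O_p(n)$ we get $\|Aw\|=O_p(\sqrt n)$ and $\|w\|_1=O_p(n)$. Lemma 3 turns these into $\|w\|=O_p(\sqrt n)$. The optimality of $w$ and $w^\epsilon$ gives

$$
\|u^\epsilon-u\|^2\le2\big(F(w^\epsilon)-F(w)\big)\le\epsilon\big(\|w\|^2-\|w^\epsilon\|^2\big). \tag{10}
$$

*Removing a row.* Fix $\epsilon>0$, and let $v^i$ minimize the perturbed objective with its $i$th squared residual omitted. Then $v^i$ is independent of row $i$, and $\epsilon\|v^i\|^2\le2F(0)$. Comparing the two objectives at $v^i$ and $w^\epsilon$ gives $|u_i^\epsilon|\le|\nu_i+(Av^i)_i|$. Hence $u^\epsilon$ is flat by Lemma 2, and $u$ is flat by (10).

*Removing columns.* Fix a set $S$ of indices. In (1), impose $v_S=0$ and replace $\nu$ by a vector $y$. Let $v,v'$ be minimizers for $y,y'$, with residuals $\rho=y+Av$ and $\rho'=y'+Av'$. Let $\kappa\ge0$ be a strong convexity constant of $f$, possibly zero. The optimality conditions give $-(\rho-\rho')^TA(v-v')\ge\kappa\|v-v'\|^2$, that is,

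$$
\|\rho-\rho'\|^2+\kappa\|v-v'\|^2\le(\rho-\rho')^T(y-y'). \tag{11}
$$

So the optimal residual $U_S(y)$ is unique, and the map $U_S$ is monotone and 1-Lipschitz. This map is independent of $\nu$ and $(a_j,x_j)_{j\in S}$. Moreover,

$$
u=U_S\Big(\nu+\sum_{j\in S}w_ja_j\Big),\qquad\|U_S(\nu)\|^2\le2F(0). \tag{12}
$$

The same holds with a superscript $\epsilon$. We abbreviate $U_{\{j\}}$ to $U_j$.

For $\epsilon\ge0$, the function $D_j(t)=a_j^TU_j^\epsilon(\nu+ta_j)$ is nondecreasing, and $\theta_j=-a_j^Tu^\epsilon-\epsilon w_j^\epsilon$ belongs to $\partial f(x_j+w_j^\epsilon)$. By (12),

$$
\big[D_j(w_j^\epsilon)-D_j(0)\big]+\epsilon w_j^\epsilon+\big[\theta_j-f'(x_j)\big]=-D_j(0)-f'(x_j).
$$

No two of the three terms on the left have opposite signs. Each is therefore bounded in modulus by the right side, which forms a flat vector by (12) and Lemma 2. Taking $\epsilon=0$ shows that $A^Tu$ is flat, and taking $\epsilon>0$ shows that $w^\epsilon$ is flat. Lemma 2 applies directly to $A^T\nu$. This proves (9).

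**Step 2: The coordinates see a Gaussian field.** Define

$$
q_n=\frac{\nu^Tu}{m\sigma^2},\qquad z=A^Tu-q_nw,\qquad b=A^T\nu .
$$

Up to scaling, $z$ is the error of a debiased estimator, of the kind studied for Gaussian matrices in [12, 13]. The optimality condition for (1) reads

$$
-z_j\in q_nw_j+\partial f(x_j+w_j). \tag{13}
$$

Exchangeability and $\|w\|=O_p(\sqrt n)$ give $w_1,w_2=O_p(1)$. By (12), $\|u-U_S(\nu)\|=O_p(1)$ for $S\subseteq\{1,2\}$. For $j=1,2$, apply Lemma 1 with $U=U_j$ and $t=w_j$. Here $Q(\nu)=q_n+o_p(1)$, so

$$
z_j=a_j^TU_j(\nu)+o_p(1)=a_j^TU_{\{1,2\}}(\nu)+o_p(1). \tag{14}
$$

The second equality holds because $U_j(\nu)-U_{\{1,2\}}(\nu)$ is independent of $a_j$ and has norm $O_p(1)$. Taking $t=1$ in Lemma 1 and using monotonicity also gives $q_n\ge-o_p(1)$.

Let $\Sigma_n$ be the Gram matrix of $(u,\nu)$ divided by $m$. For bounded Lipschitz $h$ on $\mathbb R^3$, put

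$$
\chi_j=h(x_j,z_j,b_j)-\int h\,d\big(\xi\otimes\mathcal N(0,\Sigma_n)\big).
$$

In $\chi_1$ and $\chi_2$, replace $z_j$ by $a_j^TU_{\{1,2\}}(\nu)$, and replace $u$ by $U_{\{1,2\}}(\nu)$ in $\Sigma_n$. By (14), this changes them by $o_p(1)$. Given $\nu$ and $U_{\{1,2\}}(\nu)$, the two resulting variables are independent. Both conditioning vectors are flat, so the conditional means are $o_p(1)$ by the central limit theorem. Since the variables are bounded, exchangeability gives

$$
\mathcal E\Big(\frac1n\sum_j\chi_j\Big)^2=\mathcal E\chi_1\chi_2+O(1/n)\to0. \tag{15}
$$

**Step 3: Two identities.** Let $\mu_n$ be the empirical law of $(x_j,z_j,b_j,w_j)$. By (9), the random pairs $(\Sigma_n,\mu_n)$ are tight. Let $(\Sigma,\mu)$ be any subsequential limit in law, and write

$$
\Sigma=\begin{pmatrix}\beta^2&\sigma^2q\\ \sigma^2q&\sigma^2\end{pmatrix},\qquad\beta,q\ge0 .
$$

What follows holds for almost every realization of $(\Sigma,\mu)$, with expectations taken over $(X,Z,B,V)\sim\mu$. Fatou's lemma gives $\mathcal EV^2<\infty$. From (15), (13) and the closedness of the graph of $\partial f$,

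$$
(X,Z,B)\sim\xi\otimes\mathcal N(0,\Sigma),\qquad-Z\in qV+\partial f(X+V). \tag{16}
$$

Take the inner product of $u=\nu+Aw$ first with $\nu$ and then with $u$, and divide by $n$. By (5) and (9), both identities pass to the limit:

$$
\gamma\sigma^2q=\gamma\sigma^2+\mathcal E[BV],\qquad\gamma\beta^2=\gamma\sigma^2q+\mathcal E[(Z+qV)V]. \tag{17}
$$

Suppose that $q=0$. Only countably many slopes belong to $\partial f(x)$ for more than one $x$, and zero is not among them. The centered Gaussian $-Z$ avoids these slopes almost surely, even if $\beta=0$. By (16), $V$ is then a function of $(X,Z)$, while $B$ is centered and independent of $(X,Z)$. The first identity becomes $0=\gamma\sigma^2$, which is false.

Hence $q>0$, and $\beta\ge\sigma q>0$ because $\Sigma$ is positive semidefinite. Put $p=\beta/q$ and $\Gamma=-Z/\beta$. Then (16) says that

$$
X+V=\hat x_f(\beta/p,\;X+p\Gamma),\qquad\mathcal E[B\mid X,\Gamma]=-\sigma^2\Gamma/p .
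$$

Substituting in (17), we obtain

$$
\mathcal E[\Gamma V]=\gamma(p-\beta),\qquad\mathcal EV^2=\gamma(p^2-\sigma^2). \tag{18}
$$

These are the fixed-point equations familiar from the Gaussian case [2, 14].

**Step 4: The essential optimization.** Expanding the square in $S_f$ gives

$$
\psi(\beta',p')=\frac{\gamma\beta'}2\Big(p'+\frac{\sigma^2}{p'}\Big)-\frac{\gamma\beta'^2}2+\mathcal E\min_v\Big\{\frac{\beta'v^2}{2p'}-\beta'\Gamma v+f(X+v)\Big\}. \tag{19}
$$

Let $C=\gamma\beta^2/2+\mathcal Ef(X+V)$. For $p'=p$, choose $v=V$ in (19) and use (18):

$$
\psi(\beta',p)\le C-\frac\gamma2(\beta'-\beta)^2. \tag{20}
$$

For $\beta'=\beta$, insert the subgradient inequality $f(X+v)\ge f(X+V)+(\beta\Gamma-qV)(v-V)$. The resulting quadratic is minimized at $v=p'V/p$, and (18) gives

$$
\psi(\beta,p')\ge C+\frac{\gamma\beta\sigma^2(p'-p)^2}{2p^2p'}. \tag{21}
$$

By (20) and (21), $(\beta,p)$ is the unique solution of (2), and $C=C_f(\gamma,\sigma)$. In particular, the subsequential limit is deterministic and does not depend on the subsequence. We conclude that

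$$
q_n\to_p\hat q=\hat\beta/\hat p>0,\qquad\|u\|^2/m\to_p\hat\beta^2,
$$

and that the empirical law of $(x_j,z_j,w_j)$ converges weakly, in probability, to the law of $(X,-\hat\beta\Gamma,W)$.

**Step 5: Unbounded test functions.** We show that $w$ is flat. Let $\epsilon=\epsilon_n>0$ be any sequence tending to zero. By (10), $\|w^\epsilon\|\le\|w\|$ and $\|u^\epsilon-u\|=o_p(\sqrt n)$. So $q_n^\epsilon\to_p\hat q$, and the derivation of (14) applies unchanged to the perturbed problem.

The vector $U_1^\epsilon(\nu)-U_1(\nu)$ is independent of $a_1$ and has norm $o_p(\sqrt n)$. Hence (14) gives $z_1^\epsilon=z_1+o_p(1)$. By the optimality conditions, both $w_1$ and $w_1^\epsilon$ solve an inclusion

$$
-z_1+o_p(1)\in\hat qv+\partial f(x_1+v).
$$

Its solution $v$ is $1/\hat q$-Lipschitz in the left side, so $w_1-w_1^\epsilon=o_p(1)$.

By exchangeability, for each $\delta>0$ only $o_p(n)$ entries of $w-w^\epsilon$ exceed $\delta$ in modulus. Cauchy–Schwarz gives $\|w-w^\epsilon\|_1=o_p(n)$. Since $A(w-w^\epsilon)=u-u^\epsilon$, Lemma 3 then gives $\|w-w^\epsilon\|=o_p(\sqrt n)$. As the sequence $\epsilon_n$ was arbitrary,

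$$
\lim_{\epsilon\to0}\limsup_n\Pr\big(\|w-w^\epsilon\|>\delta\sqrt n\big)=0\qquad\text{for every }\delta>0 .
$$

Thus $w$ is flat, by (9).

Now (4) follows from Step 4 and (5), because $|h(x_j,w_j)|^{1/2}$ is dominated by a flat vector. The same applies to $f(\hat x_j)$, since $0\le f(\hat x_j)\le f(x_j)+|w_j|\,|a_j^Tu|$. Therefore $\Phi_n\to_p\gamma\hat\beta^2/2+\mathcal Ef(\hat X)=C_f(\gamma,\sigma)$. □

**Lemma 2.** *Let $\alpha_i$ be i.i.d. with the law of the entries of $\sqrt mA$. Let $\omega(T)^2$ be the supremum of $\mathcal E(|Y|-T)_+^2$ over all finite sums $Y=\sum_ic_i\alpha_i$ with $\|c\|\le1$. Then $\omega(T)\to0$ as $T\to\infty$. Consequently, $(a_j^Ty_j)_j$ is flat if each $y_j$ is independent of $a_j$ and $\max_j\|y_j\|=O_p(\sqrt n)$. The same holds for rows.*

*Proof.* Split $\alpha_i$ into a bounded centered part and a centered part of variance at most $\delta^2$. This splits $Y$ into a sum with uniformly bounded fourth moment and a sum of variance at most $\delta^2$. Hence $\limsup_T\omega(T)\le\delta$ for every $\delta>0$.

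For the second claim, the expectation of $d_T^2$ on the event $\max_j\|y_j\|\le K\sqrt m$ is at most $\max(m,n)K^2\omega(T/K)^2$. Apply Markov's inequality. □

The next lemma is a Kashin-type inequality. Its proof follows the small-ball approach; compare [15].

**Lemma 3.** *There is $K_n=O_p(1)$ such that $\|v\|\le K_n\big(\|Av\|+\|v\|_1/\sqrt n\big)$ for all $v\in\mathbb R^n$.*

*Proof.* A sum $Y$ as in Lemma 2 with $\|c\|=1$ satisfies $1\le\sqrt{T\,\mathcal E|Y|}+\omega(T)$. So there is $c_0>0$ such that $\mathcal E\|Av\|_1\ge c_0\sqrt m$ for all unit vectors $v$.

Let $\mathcal K=\{v:\|v\|=1,\ \|v\|_1\le\sqrt n/T^2\}$. On this set, $|s^TAv|\le\sqrt n/T+d_T(A^Ts)$. The right side of (6) is therefore at most $4\sqrt n\,(1/T+\omega(T))$. By Markov's inequality, outside an event of probability $O(1/T+\omega(T))$,

$$
\|Av\|\ge\|Av\|_1/\sqrt m\ge c_0/2\qquad\text{for all }v\in\mathcal K .
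$$

In that case the claimed inequality holds with the constant $\max(2/c_0,T^2)$. The exceptional probability tends to zero as $T\to\infty$, uniformly in $n$. □

### 3.3 Proof of Theorems 1 and 2

#### 3.3.1 Positive Noise

Again let $\min f=0$. A $\kappa$-strongly convex $f$ satisfies $f\le f'^2/\kappa$, so Theorem 3 applies in both settings. It remains to read off the conclusions from (4).

Bounded $h$ give the convergence of the distribution functions. The choices $h=g(v)$ and $h=|x+v|$ are admissible in (4). For $h=g(x+v)$, subtract an affine function, which is admissible, so that $g\ge0$. If $g''\le K$, then

$$
g(x+v)\le g(x+v)+g(x-v)\le2g(x)+Kv^2 .
$$

Thus (4) applies when $\mathcal Eg(X)<\infty$. Otherwise the same inequality gives $\mathcal Eg(\hat X)=\infty$, and the averages diverge, as we see by applying (4) to truncations of $g$.

#### 3.3.2 Zero Noise

We let $\sigma\downarrow0$. Couple the problems by taking $\nu$ to be $\sigma$ times a fixed standard Gaussian vector. Mark the noise level by an index, and write $C_\sigma=C_f(\gamma,\sigma)$. Call a quantity *negligible* if it tends to zero in probability as first $n\to\infty$ and then $\sigma\to0$.

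**Step 1: The scalar problem.** The last term of (19) is nonincreasing in $p'$. Hence

$$
\psi_0\le\psi_\sigma,\qquad\psi_\sigma(\beta,p+\sigma)\le\psi_0(\beta,p)+\gamma\beta\sigma,
$$

and so $C_0\le C_\sigma\le C_0+\gamma\hat\beta_\sigma\sigma$. The bound $\|u\|^2\le2F(0)$ keeps $\hat\beta_\sigma$ bounded. Therefore $C_\sigma\to C_0$.

Suppose that (2) has a unique solution at $\sigma=0$. Then $\hat\beta_0>0$, because $\psi_0(0,\cdot)$ is constant. By (20),

$$
C_0\le\psi_\sigma(\hat\beta_0,\hat p_\sigma)\le C_\sigma-\tfrac\gamma2(\hat\beta_0-\hat\beta_\sigma)^2,
$$

so $\hat\beta_\sigma\to\hat\beta_0$. By (19), $\psi$ is concave, hence continuous, in $\beta>0$. It is convex in $p$, since $v^2/p$ is jointly convex. The convex functions $\psi_\sigma(\hat\beta_\sigma,\cdot)$ thus converge pointwise to $\psi_0(\hat\beta_0,\cdot)$, which has a unique minimizer. Hence $\hat p_\sigma\to\hat p_0$.

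Since $|W|\le\hat p|\Gamma|+\hat p|f'(X)|/\hat\beta$, dominated convergence shows that the right side of (4) is continuous at $\sigma=0$.

**Step 2: The cost.** By (11), $\|u^{(\sigma)}-u^{(0)}\|\le\|\nu\|$. Evaluating each objective at the minimizer of the other gives

$$
n\,|\Phi_n^{(\sigma)}-\Phi_n^{(0)}|\le\|\nu\|\,\|u^{(0)}\|+2\|\nu\|^2 .
$$

So $\Phi_n$, $\|u\|^2/2n$ and their difference $\frac1n\sum_jf(\hat x_j)$ all change by negligible amounts. With Step 1, this proves part 1 of both theorems.

**Step 3: The minimizer.** It suffices to show that $\|w^{(\sigma)}-w^{(0)}\|/\sqrt n$ is negligible. Then $w^{(0)}$ is flat, and the empirical law of $(x_j,w_j^{(0)})$ has the required limit by Step 1. So (4) holds at $\sigma=0$, and Section 3.3.1 applies.

For strongly convex $f$, (11) gives $\kappa\|w^{(\sigma)}-w^{(0)}\|^2\le\|\nu\|^2$, as required.

For the LASSO we use a support argument, as in [13, 14]. On the support of $\hat x$ we have $|a_j^Tu|=\lambda$. Hence $w^{(\sigma)}-w^{(0)}$ is supported in

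$$
\big\{j:|a_j^Tu^{(\sigma)}|\ge\lambda-\sqrt\sigma\big\}\ \cup\ \big\{j:|a_j^T(u^{(\sigma)}-u^{(0)})|\ge\sqrt\sigma\big\}.
$$

By Step 4 of Section 3.2, the empirical law of $|a_j^Tu^{(\sigma)}|$ tends to the law of $\min(\lambda,|\hat q_\sigma X+\hat\beta_\sigma\Gamma|)$. Up to a negligible term, the first set therefore contains at most a fraction

$$
\Pr\big(|\hat q_0X+\hat\beta_0\Gamma|\ge\lambda\big)=\Pr(\hat X\ne0)
$$

of the indices. The second set has at most $\|A\|_{\rm op}^2\|\nu\|^2/\sigma$ elements. This is a negligible fraction, because $\|A\|_{\rm op}=O_p(1)$ for sub-Gaussian entries [16, Theorem 4.4.5].

Condition (3) supplies $k$ with $k/n>2\Pr(\hat X\ne0)+2\eta$ and $1-\delta_k(A)>2\eta$. With probability tending to one in the iterated limit, $w^{(\sigma)}-w^{(0)}$ is thus $k$-sparse, and

$$
2\eta\,\|w^{(\sigma)}-w^{(0)}\|^2\le\|A(w^{(\sigma)}-w^{(0)})\|^2=\|u^{(\sigma)}-u^{(0)}-\nu\|^2\le4\|\nu\|^2 .
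$$

This completes the proof of both theorems. □
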